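\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\IIC}{\mathrm{IIC}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumptions}

\title{A Kac--Rice Perspective on the Interpolating Information Criterion:\\
Local Geometry Bounds the Test Error of Any Smooth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-standing hope in deep learning is that the test error of a trained model can be read from the geometry of the training loss at the solution.
The Interpolating Information Criterion (IIC) suggests which quantities to examine: regularization, the log-determinant of the empirical neural tangent kernel, and the curvature of the set of solutions.
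Its connection to test error, however, has rested on a Laplace approximation to a posterior whose divergence from the prior tends to infinity.
We prove a finite-sample bound in these quantities for the trained model itself.
The regularizer is centered at a random initialization, and each example is fitted to within a random tolerance.
The bound then holds for every smooth model and every data distribution, simultaneously at all stationary points, and uses only the first two derivatives of the training losses at the solution.
The weights it places on sharpness and curvature are optimal, and curvature must count twice as much as in the original criterion.
As a consequence, the solution nearest to the initialization generalizes at the rate given by the Bayesian marginal likelihood, up to a factor that can be measured at that solution.
For polynomial models, the tolerances can be fixed, and sharpness can be replaced by the degree.
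\end{abstract}

\section{Introduction}

Neural networks with many more parameters than examples routinely fit their training data and still predict well \cite{belkin,zhang}.
The same data are also fitted by parameters that predict badly, so one would like to distinguish the two kinds of solution by inspecting them.
Flatness of the training loss is the best-known candidate for this purpose \cite{hochreiter}, although it can be changed at will by reparameterization \cite{dinh}.

The \emph{Interpolating Information Criterion} (IIC) of Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} is a more complete candidate.
It comes from a Laplace approximation to the marginal likelihood, and combines regularization, sharpness and curvature at a single solution.
In \cite{source}, the same authors proposed a PAC-Bayes bound in terms of the IIC; see also \cite{hu} for linear models.
Two obstacles remain.
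The error of a Laplace approximation depends on the model away from the solution, and is uncontrolled in high dimension.
Moreover, the Kullback--Leibler divergence in a PAC-Bayes bound diverges as the posterior concentrates on the solutions.\footnote{The proof of \cite[Theorem 1]{source} bounds this divergence using the unnormalized partition function at temperature $\gamma$, and then expands the normalized one. This drops a term of order $n\log(1/\gamma)$. No result of \cite{source} is used here.}

Other approaches to deterministic models need more than local information.
Derandomized PAC-Bayes bounds use products of weight norms \cite{neyshabur} or uniform bounds on derivatives \cite{banerjee,lemire}.
Bounds based on Jacobians at the training inputs rely on a layered architecture and global regularity of its activations \cite{nagarajan,weima}.
The closest work is that of Clerico et al.\ \cite{clerico}, who follow the density of a random initialization along gradient descent.
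Their bound applies to general smooth models, but it needs the whole trajectory, requires invertible steps, and diverges with the training time.
Finally, compression bounds control the test error of a \emph{convex} program by its number of active constraints \cite{littlestone,campi23}.
For nonconvex programs they require a subsample that reproduces the solution \cite{campi18}, and the active constraints need not form one.

We show that local information is enough.
Our main result bounds the test error at \emph{every} stationary point of a randomized interpolation problem by a version of the IIC, with explicit constants and no asymptotic remainder.
It involves no Lipschitz constant and no training trajectory, and it makes no assumption on the architecture or the data beyond smoothness of the loss and independent sampling.
We are not aware of an earlier bound with these properties.
We also construct models for which it is nearly an equality, and use it to transfer marginal likelihood bounds from a Bayesian posterior to an optimized model.

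\section{Interpolating Regime}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be training examples, let $f(x,\theta)$ be a model with parameters $\theta\in\R^d$ and any number of outputs, and let $\ell\ge0$ be a loss.
Write
\[
\ell_i(\theta)=\ell(f(x_i,\theta),y_i),\qquad c_i(\theta)=\log\ell_i(\theta).
\]
Training stops when the losses are small, and for losses such as cross-entropy they never vanish.
We therefore fix a tolerance $\gamma>0$, draw $U_1,\dots,U_n$ uniformly from $(0,1)$, and regard the data as fitted on the set
\[
\M_\gamma=\{\theta\in\R^d:\ \ell_i(\theta)\le\gamma U_i\ \text{ for all }i=1,\dots,n\}.
\]
This set contains every parameter with zero training loss.

As in \cite{iic,source}, a regularizer $R$ with a unique minimizer $\theta_0$ selects among the solutions.
We take $\theta_0$ to be the random initialization, with density $\pi_0$, and put
\[
R(\theta)=\Phi(\theta)-\Phi(\theta_0)-\langle\nabla\Phi(\theta_0),\theta-\theta_0\rangle
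\]
for a convex potential $\Phi$.
The \emph{Gaussian case} is $\Phi(\theta)=\frac12\|\theta\|^2$ and $\pi_0=\mathcal N(0,\tau I_d)$.
Then $R(\theta)=\frac12\|\theta-\theta_0\|^2$ is weight decay towards the initialization, as used in \cite{pearce}.

\begin{definition}\label{def:int}
For $\theta\in\M_\gamma$, let $I=\{i:\ell_i(\theta)=\gamma U_i\}$ be the set of active examples, and let $k=|I|$.
We call $\theta$ an interpolator if, for some multipliers $\mu_i\ge0$,
\begin{equation}\label{eq:kkt}
\nabla R(\theta)+\sum_{i\in I}\mu_i\nabla c_i(\theta)=0.
\end{equation}
\end{definition}

These are the Karush--Kuhn--Tucker points for minimizing $R$ over $\M_\gamma$.
Almost surely they include all local minimizers (Lemma \ref{lem:generic}), and they may include saddle points.
In terms of training, a point of $\M_\gamma$ is an interpolator whenever it is stationary for the objective
$R(\theta)+\beta\sum_i(\ell_i(\theta)-\gamma U_i)_+$ for some $\beta>0$.
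The choice of optimizer, step size, starting point and running time plays no role.

\section{PAC-Bayes Bounds}

For examples drawn from a distribution $\mathcal D$, we measure performance by the truncated true risk
\[
L_\gamma(\theta)=\E_{(x,y)\sim\mathcal D}\min\{\ell(f(x,\theta),y)/\gamma,\,1\}.
\]
For the squared loss, $\gamma L_\gamma$ is the mean of the squared error truncated at $\gamma$.
For cross-entropy with $\gamma\le\log2$, or the exponential loss with $\gamma\le1$, $L_\gamma$ is an upper bound on the misclassification rate.

Let $\kl(a\Vert b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.
The classical PAC-Bayes inequality \cite{seeger} bounds $n$ times this divergence between training and test error by the relative entropy of the posterior, plus a logarithmic term.
Given the data and tolerances, an interpolator with $k\ge1$ lies on the boundary of $\M_\gamma$, so the relative entropy of its law is infinite.
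In our bound, the fraction of active examples takes the place of the training error, and the relative entropy is replaced by the following factors, evaluated at the interpolator $\theta$.
\begin{itemize}[leftmargin=*]
\item \textbf{Sharpness:} $S=\log\det J$, where $J=(\langle\nabla c_i,\nabla c_j\rangle)_{i,j\in I}$.
For scalar outputs, $J$ is the empirical neural tangent kernel (NTK) on the active examples, with rows and columns scaled by $\partial_f\log\ell$.
For the exponential loss, $S$ is exactly the log-determinant of that NTK.
\item \textbf{Curvature:} $K=\log|\det H|-\log\det\nabla^2R(\theta_0)$.
Here $H$ is the restriction of the quadratic form $\nabla^2R+\sum_{i\in I}\mu_i\nabla^2c_i$ to $T=\{\nabla c_i:i\in I\}^\perp$.
It is the manifold Hessian of $R$ on the face of $\M_\gamma$ containing $\theta$, so $K$ is the curvature term of \cite{iic,source} for that face.
\item \textbf{Prior ratio:} $D=\log[\pi_0(\theta_0)/\pi_0(\theta)]$.
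In the Gaussian case, $D=(\|\theta\|^2-\|\theta_0\|^2)/(2\tau)$.
\end{itemize}
Empty determinants equal one. For $k\ge1$, define
\begin{equation}\label{eq:iic}
\IIC(\theta)=\log\|\nabla R(\theta)\|^2+\frac{S+2K}{k}-\log k.
\end{equation}
In the Gaussian case, $\|\nabla R(\theta)\|^2=2[R(\theta)-R(\theta_0)]$.
Up to an additive constant, \eqref{eq:iic} is then the criterion of \cite{iic} for the $k$ active constraints, with the curvature doubled.

\begin{assumption}
We assume throughout that:
\begin{enumerate}[label=(\Alph*),leftmargin=1cm,itemsep=0pt]
\item the examples are iid from $\mathcal D$ on a standard Borel space, and the sample, $\theta_0$ and $U_1,\dots,U_n$ are mutually independent;
\item $\ell(f(x,\theta),y)$ is jointly measurable, and is $\mathcal C^\infty$ in $\theta$;
\item $\Phi$ is $\mathcal C^\infty$ with positive definite Hessian, and $\pi_0$ is a positive density on $\R^d$.
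\end{enumerate}
\end{assumption}

The potential $\Phi$ may depend measurably on the sample, whereas $f$, $\ell$, $\gamma$ and $\pi_0$ are fixed in advance.
We can now state the main result. All proofs are in Appendix \ref{sec:app}.

\begin{theorem}[Local Bound for All Interpolators]\label{thm:main}
Let $n\ge1$ and $0<\delta<1$.
With probability at least $1-\delta$, every interpolator $\theta$ has finite $S$ and $K$ and satisfies
\begin{equation}\label{eq:main}
n\,\kl\Big(\frac kn\,\Big\Vert\,L_\gamma(\theta)\Big)\le\frac k2\big(1+\log(2\pi)+\IIC(\theta)\big)+D+\varepsilon,
\end{equation}
where $\varepsilon=\log(3n^2/\delta)+2\log\big(1+\big|\log\|\nabla R(\theta)\|\big|\big)$.
\end{theorem}

If $k=0$, then $\theta=\theta_0$. In that case we take $\varepsilon=\log(3n^2/\delta)$ and read the terms involving $\IIC$ or $S/k$ as zero.
Inequality \eqref{eq:main} bounds the risk from both sides: when its right-hand side is small compared with $n$, the fraction of active examples estimates the test error, as it does for convex programs.
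The leading term $k/n$ can also be eliminated.

\begin{corollary}\label{cor:margin}
On the event of Theorem \ref{thm:main}, every interpolator satisfies
\begin{equation}\label{eq:margin}
L_\gamma(\theta)\le\frac2n\Big(4\pi\|\nabla R(\theta)\|^2e^{S/k}+K+D+\varepsilon\Big).
\end{equation}
\end{corollary}

Consider the Gaussian case with the exponential loss.
For a linear classifier, $K=0$ and $e^{S/k}\le\max_i\|x_i\|^2$, so the first term has the familiar radius--margin form.
For a nonlinear model, the squared radius becomes the geometric mean of the eigenvalues of the \emph{trained} NTK, and the only further cost of nonlinearity is $K$.
The model need not be close to its linearization.

The premise of \cite{source} is that the marginal likelihood governs the test error of the minimizer of $R$.
For the likelihood that is the indicator of $\M_\gamma$, the Bayes free energy is $\mathcal F_\gamma=-\log\pi_0(\M_\gamma)$.
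A \emph{random draw} from the corresponding posterior has risk at most about $\mathcal F_\gamma/n$ \cite{mcallester}, which underlies explanations of generalization based on typical interpolators \cite{valle,buzaglo}.
The next theorem gives the same rate for the minimizer.
Let $\Delta_T$ denote the trace of the Hessian over $T$, and set
\[
G=\max_{i\in I}\big(\tau\Delta_Tc_i(\theta)-\langle\theta,\nabla c_i(\theta)\rangle\big)_+,
\]
with $G=0$ if $I$ is empty.

\begin{theorem}[Marginal Likelihood Bound for Minimizers]\label{thm:evidence}
In the Gaussian case, fix $\gamma_0>0$ and $\delta,\eta\in(0,1)$.
Let $\gamma=\gamma_0e^s$, where $s$ is uniform on $(0,1)$ and independent of everything else.
With probability at least $1-2\delta-\eta$, if $\mathcal F_{\gamma_0}<\infty$, then every global minimizer $\theta^\star$ of $R$ over $\M_\gamma$ satisfies
\[
L_\gamma(\theta^\star)\le\frac2n\left[\Big(16\pi\tau e^{S/k}+\frac{2G}{\eta}\Big)\Big(\mathcal F_{\gamma_0}+\log\frac1\delta\Big)+\varepsilon\right].
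\]
\end{theorem}

The factor multiplying the free energy is computed at $\theta^\star$ from the active examples alone.
For a linear classifier with the exponential loss, bounded inputs and fixed $\tau,\gamma_0,\eta$, it is of order $\log n$ in every dimension.

Sharpness and curvature enter \eqref{eq:main} as $S/2+K$, whereas a Laplace approximation suggests $(S+K)/2$.
The larger weight is necessary.

\begin{theorem}[Optimality]\label{thm:tight}
Fix $d\ge1$ and $p,\delta\in(0,1)$, and let $\Lambda=-\log(1-p)$.
For each $n$, there are a smooth model and a distribution, in the Gaussian case with the squared loss, such that the minimizer $\theta^\star$ has $L_\gamma(\theta^\star)\to p$ in probability and
\[
S=\frac2d\,n\Lambda+O_P(\log n),\qquad K=\frac{d-1}{d}\,n\Lambda+O_P(\log n).
\]
Both sides of \eqref{eq:main} equal $n\Lambda+O_P(\log n)$.
Consequently, if Theorem \ref{thm:main} holds with $aS+bK+o(n)$ in place of $S/2+K$, then $a\ge\frac12$ and $b\ge1$.
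\end{theorem}

Two short examples explain why Definition \ref{def:int} uses a tolerance and a random center.
\begin{itemize}[leftmargin=*]
\item \textbf{Zero tolerance.}
Let $x$ be uniform on $\{1,\dots,d\}$ with $d\gg n^2$, let $y=0$, and let $f(x,\theta)=\sigma(\theta_x)$.
Here $\sigma$ is smooth, vanishes only at zero, and equals $\alpha u$ for $u$ near zero.
In the Gaussian case, the nearest exact fit sets the observed coordinates to zero and leaves the rest unchanged.
This solution, and all derivatives of the training losses there, are the same for every such $\sigma$.
Yet the test loss is of order $\alpha^2\tau$ for linear $\sigma$, and is arbitrarily large on most inputs for other choices.
\item \textbf{A fixed center.}
Let $\theta_0=0\in\R^2$ and $R=\frac12\|\theta\|^2$, with the exponential loss, $y=1$ and $\gamma=1/e$.
Choose distinct unit vectors $u_1,\dots,u_N$, and let $x$ consist of $N$ independent bits, each zero with probability $p$.
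Take a smooth $f$ that equals the $j$th bit times $\langle\theta,u_j\rangle$ near the ray $\{tu_j:t\ge1\}$.
For large $N$, some bit $j$ equals one on the whole sample with high probability.
Then $u_j\log(e/\min_iU_i)$ is an interpolator with $k=1$, $S=K=0$ and norm $O_P(\log n)$, whose risk is at least $p$.
\end{itemize}

For polynomial models, the tolerances need not be random.
Consider constraints $P_i(\theta)=P(\theta;x_i,y_i)\le0$, where $P$ is jointly measurable and is a polynomial in $\theta$ of degree at most $q\ge1$.
Examples are $P=1-yf$ and $P=\|f-y\|^2-\gamma$ for deep linear networks, tensor factorizations and networks with polynomial activations.
Let $V(\theta)=\mathbb P_{(x,y)\sim\mathcal D}(P(\theta;x,y)>0)$.

Call $(\theta,I)$ a \emph{stationary pair} if $\theta$ satisfies all $n$ constraints, $P_i(\theta)=0$ for $i\in I$, the gradients $(\nabla P_i(\theta))_{i\in I}$ are linearly independent, and $\theta_0-\theta=\sum_{i\in I}\mu_i\nabla P_i(\theta)$ for some $\mu$.
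Every Karush--Kuhn--Tucker point belongs to such a pair.
Put $k=|I|$, and define $H$ and $K$ as before, with $P_i$ in place of $c_i$.

\begin{theorem}[Polynomial Models]\label{thm:poly}
In the Gaussian case, with probability at least $1-\delta$ over the sample and $\theta_0$, every stationary pair with $k<n$ satisfies
\[
(n-k)\log\frac1{1-V(\theta)}\le\log\binom nk+k\log q+K+\frac{\langle\theta,\theta-\theta_0\rangle}{\tau}+\log\frac{n+1}{\delta}.
\]
\end{theorem}

The proofs count stationary points with the area formula, in the manner of Kac and Rice \cite{azais}.
The idea of solving the optimality conditions for a random perturbation is known from objective perturbation \cite{chaudhuri}, selective inference \cite{tian} and optimization-based sampling \cite{bardsley,ba}.
Perturbing the objective and constraints to obtain nondegeneracy is due to \cite{spingarn}.
The final use of Markov's inequality follows disintegrated PAC-Bayes bounds \cite{blanchard,clerico}.
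Theorem \ref{thm:poly} also uses a prior that depends on a subsample, as in \cite{laviolette}, and an argument of Kane \cite{kane}.
The additional step in Theorem \ref{thm:main} is to exchange the tolerance of each active example for its multiplier.
This keeps the change of variables nonsingular, and makes each active example count as one training error.

\section{Discussion and Conclusions}

Theorem \ref{thm:main} shows that the local quantities identified in \cite{iic,source} control the test error of a trained model, once the curvature is doubled and the prior ratio is included.
The proof also explains their role.
A stationary point generalizes badly when it has been selected from many candidates.
Sharpness and curvature together form the Jacobian that measures how densely candidates with a given local geometry can occur on average.
The models of Theorem \ref{thm:tight} attain that density.

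The bound can be evaluated after training.
Sharpness is the log-determinant of a $k\times k$ matrix.
At a local minimizer in the Gaussian case, $K\le\sum_i\mu_i\Delta_Tc_i$, and this trace can be estimated from Hessian--vector products.
Parameters on which the training losses do not depend contribute nothing to any term.
We have not tested how small the bound is for networks used in practice.

Two cases remain open.
Smoothness admits GELU activations and softmax attention, but excludes ReLU networks, whose stationary points can lie on kinks.
Also, gradient descent without a regularizer need not converge to a point satisfying \eqref{eq:kkt}.
Extending the argument to its limits would require a way to recover the initialization from the limit and one number per active example.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{azais} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
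\bibitem{ba} Y. Ba, J. de Wiljes, D. S. Oliver and S. Reich. Randomized maximum likelihood based posterior sampling. \emph{Computational Geosciences}, 2022.
\bibitem{banerjee} A. Banerjee, T. Chen and Y. Zhou. De-randomized PAC-Bayes margin bounds: applications to non-convex and non-smooth predictors. arXiv:2002.09956, 2020.
\bibitem{bardsley} J. M. Bardsley, A. Solonen, H. Haario and M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM J. Sci. Comput.}, 2014.
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 2019.
\bibitem{blanchard} G. Blanchard and F. Fleuret. Occam's hammer. \emph{COLT}, 2007.
\bibitem{buzaglo} G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. arXiv:2402.06323, 2024.
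\bibitem{campi23} M. C. Campi and S. Garatti. Compression, generalization and learning. \emph{JMLR}, 2023.
\bibitem{campi18} M. C. Campi, S. Garatti and F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. \emph{IEEE Trans. Automat. Control}, 2018.
\bibitem{chaudhuri} K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem{clerico} E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. \emph{ALT}, 2025. arXiv:2209.02525.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.
\bibitem{federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{hochreiter} S. Hochreiter and J. Schmidhuber. Flat minima. \emph{Neural Computation}, 1997.
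\bibitem{iic} L. Hodgkinson, C. van der Heide, R. Salomone, F. Roosta and M. W. Mahoney. The interpolating information criterion for overparameterized models. arXiv:2307.07785, 2023.
\bibitem{source} L. Hodgkinson, C. van der Heide, R. Salomone, F. Roosta and M. W. Mahoney. A PAC-Bayesian perspective on the interpolating information criterion. arXiv:2311.07013, 2023.
\bibitem{hu} Q. Hu and L. Hodgkinson. A regularization-sharpness tradeoff for linear interpolators. arXiv:2602.12680, 2026.
\bibitem{kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 2011.
\bibitem{laviolette} F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. \emph{JMLR}, 2007.
\bibitem{lemire} A. Lemire Paquin, B. Chaib-Draa and P. Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.
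\bibitem{littlestone} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1991.
\bibitem{mcallester} D. A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 1999.
\bibitem{nagarajan} V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. \emph{ICLR}, 2019.
\bibitem{neyshabur} B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
\bibitem{pearce} T. Pearce, F. Leibfried and A. Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. \emph{AISTATS}, 2020.
\bibitem{seeger} M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 2002.
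\bibitem{spingarn} J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 1979.
\bibitem{tian} X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor. Selective sampling after solving a convex problem. arXiv preprint, 2016.
\bibitem{valle} G. Valle-P\'erez, C. Q. Camargo and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.
\bibitem{weima} C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. \emph{NeurIPS}, 2019.
\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}

\clearpage
\appendix
\section{Appendix}\label{sec:app}

We use Sard's theorem and the area formula \cite[\S3.2]{federer}.
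The latter states that if $\Psi$ is a smooth map from an $N$-dimensional Riemannian manifold to $\R^N$, and $h\ge0$ is measurable, then
\begin{equation}\label{eq:area}
\int_{\R^N}\ \sum_{\substack{u:\ \Psi(u)=z\\ \det\Psi'(u)\ne0}}\frac{h(u)}{|\det\Psi'(u)|}\,\dd z=\int_{\{\det\Psi'\ne0\}}h(u)\,\dd u.
\end{equation}
Regular preimages are isolated, so the sums below run over countable sections of Borel sets, and are measurable by the Lusin--Novikov theorem.
We use the convention $0\cdot\infty=0$.

Fix the sample and a set $I\subseteq\{1,\dots,n\}$ of size $k$. Put
\[
\xi=\nabla\Phi(\theta_0),\qquad t_i=\log(\gamma U_i).
\]
By (C), $\nabla\Phi$ is a diffeomorphism onto an open set.
Hence $\xi$ has density $\varphi(\xi)=\pi_0(\theta_0)/\det\nabla^2\Phi(\theta_0)$ on that set, and zero elsewhere.
Each $t_i$ has density $e^t/\gamma$ on $t<\log\gamma$.
On the open set $\{\theta:\ell_i(\theta)>0\text{ for }i\in I\}\times\R^I$, define
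\[
\Psi_I(\theta,\mu)=\Big(\nabla\Phi(\theta)+\sum_{i\in I}\mu_i\nabla c_i(\theta),\ (c_i(\theta))_{i\in I}\Big)\in\R^d\times\R^I.
\]
Then $\theta$ is an interpolator with active set $I$ and multipliers $\mu$ exactly when
\begin{equation}\label{eq:char}
\Psi_I(\theta,\mu)=(\xi,t_I),\qquad\mu\ge0,\qquad\ell_i(\theta)<\gamma U_i\ \text{ for all }i\notin I.
\end{equation}
The map $\Psi_I$ does not depend on $\theta_0$ or on the $U_i$.

\begin{lemma}\label{lem:generic}
Almost surely, every local minimizer of $R$ over $\M_\gamma$ is an interpolator, and every interpolator has nonsingular $J$ and $H$, unique multipliers, and
\begin{equation}\label{eq:jac}
\varphi(\xi)\,|\det\Psi_I'(\theta,\mu)|=\pi_0(\theta)\,e^{S+K+D}.
\end{equation}
Moreover, $\nabla R(\theta)\ne0$ whenever $k\ge1$.
\end{lemma}

\begin{proof}
Since $(\xi,t_I)$ has a density, Sard's theorem shows that almost surely, for every $I$, the point $t_I$ is a regular value of $(c_i)_{i\in I}$ and $(\xi,t_I)$ is a regular value of $\Psi_I$.
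By the first statement, the active gradients are linearly independent at every point of $\M_\gamma$.
So $J$ is nonsingular, multipliers are unique, and local minimizers satisfy \eqref{eq:kkt}.

Let $B$ have rows $\nabla c_i(\theta)^\top$ for $i\in I$.
In an orthonormal basis adapted to $T\oplus T^\perp$, we have $B=(0\ \ B_0)$ with $B_0B_0^\top=J$, and
\[
\Psi_I'=\begin{pmatrix}H&*&0\\ *&*&B_0^\top\\ 0&B_0&0\end{pmatrix},
\qquad\text{so}\qquad|\det\Psi_I'|=\det J\,|\det H|.
\]
The second statement now shows that $H$ is nonsingular.
Multiplying by $\varphi(\xi)$ gives $\pi_0(\theta_0)e^{S+K}$, which is \eqref{eq:jac}.
Finally, $\nabla R(\theta)=0$ forces $\theta=\theta_0$, and $\ell_i(\theta_0)=\gamma U_i$ has probability zero.
\end{proof}

\begin{lemma}[Counting Inequality]\label{lem:count}
For each $I$, let $g_I(\mu\mid\theta)\ge0$ be a measurable function of $\mu$, $\theta$ and the sample, with $\int_{\R^I}g_I(\mu\mid\theta)\,\dd\mu\le1$ and $g_\emptyset=1$. Then
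\[
\E\sum_{\theta\ \mathrm{interpolator}}g_I(\mu\mid\theta)\exp\Big\{n\,\kl\Big(\frac kn\Big\Vert L_\gamma(\theta)\Big)-S-K-D\Big\}\le n+1.
\]
\end{lemma}

\begin{proof}
Write $a_k(\theta)=\exp\{n\,\kl(k/n\Vert L_\gamma(\theta))\}$ and $b_i(\theta)=\min\{\ell_i(\theta)/\gamma,1\}$.
Fix the sample and $I$, and let $Z_I$ be the part of the sum with active set $I$.
By \eqref{eq:char} and \eqref{eq:jac}, after dropping the condition $\mu\ge0$, almost surely
\[
Z_I\le\sum_{(\theta,\mu)\in\Psi_I^{-1}(\xi,t_I)}
\frac{a_k(\theta)\,g_I(\mu\mid\theta)\,\pi_0(\theta)}{\varphi(\xi)\,|\det\Psi_I'(\theta,\mu)|}
\prod_{i\notin I}\mathbf 1\{\ell_i(\theta)<\gamma U_i\}.
\]
The set of preimages does not depend on $(U_i)_{i\notin I}$.
Integrating out these variables replaces each indicator by $1-b_i(\theta)$.

Next, integrate over $(\xi,t_I)$.
The density of $\xi$ cancels the factor $\varphi(\xi)$.
For $i\in I$, the density of $t_i$ at a preimage is $(\ell_i(\theta)/\gamma)\mathbf 1\{\ell_i(\theta)<\gamma\}$, which is at most $b_i(\theta)$.
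Applying \eqref{eq:area}, and then integrating over $\mu$, gives
\[
\E[Z_I\mid\text{sample}]\le\int_{\R^d}a_k(\theta)\prod_{i\in I}b_i(\theta)\prod_{i\notin I}(1-b_i(\theta))\,\pi_0(\theta)\,\dd\theta.
\]
Neither $a_k$ nor $\pi_0$ depends on the sample.
For fixed $\theta$, the $b_i(\theta)$ are independent with mean $L_\gamma(\theta)$.
Therefore
\[
\E Z_I\le\int_{\R^d}a_k(\theta)L_\gamma(\theta)^k(1-L_\gamma(\theta))^{n-k}\pi_0(\theta)\,\dd\theta
\le\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
\]
The sum of the right-hand side over the $\binom nk$ sets of size $k$ is a binomial probability, and so is at most one.
It remains to sum over $k=0,\dots,n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\ge1$, let $\sigma_k=k\pi^{k/2}/\Gamma(1+k/2)$ be the area of the unit sphere in $\R^k$.
Stirling's lower bound gives $\sigma_k\le\sqrt{k/\pi}\,(2\pi e/k)^{k/2}$.
With $r=(\mu^\top J\mu)^{1/2}$, take
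\[
g_I(\mu\mid\theta)=\frac{\sqrt{\det J}}{2\sigma_k\,r^k\,(1+|\log r|)^2},
\]
and set $g_I=0$ where $J$ is singular or undefined, or $r=0$.
Substituting $u=J^{1/2}\mu$ and using polar coordinates,
\[
\int g_I\,\dd\mu\le\int_0^\infty\frac{\dd r}{2r(1+|\log r|)^2}=1.
\]
By Markov's inequality, with probability at least $1-\delta$, every term of the sum in Lemma \ref{lem:count} is at most $(n+1)/\delta$.
If $k=0$, then $S=K=D=0$, and the claim follows from $n+1\le3n^2$.
If $k\ge1$, then $r=\|\nabla R(\theta)\|>0$ by \eqref{eq:kkt} and Lemma \ref{lem:generic}, so
\begin{align*}
n\,\kl\Big(\frac kn\Big\Vert L_\gamma(\theta)\Big)
&\le S+K+D-\log g_I(\mu\mid\theta)+\log\frac{n+1}\delta\\
&\le\frac S2+K+\frac k2\log\frac{2\pi er^2}{k}+D+2\log(1+|\log r|)+\log\frac{2(n+1)\sqrt{k/\pi}}{\delta}.
\end{align*}
The first three terms equal $\frac k2(1+\log(2\pi)+\IIC(\theta))$, and $2(n+1)\sqrt{k/\pi}\le3n^2$.
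\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margin}]
Write $L=L_\gamma(\theta)$.
The Donsker--Varadhan inequality $\kl(a\Vert L)\ge\lambda a-\log(1-L+Le^\lambda)$, with $\lambda=-\log2$, gives
\[
\frac{nL}{2}\le-n\log\Big(1-\frac L2\Big)\le n\,\kl\Big(\frac kn\Big\Vert L\Big)+k\log2.
\]
This suffices if $k=0$.
Otherwise, put $A=\|\nabla R(\theta)\|^2e^{S/k}$.
By \eqref{eq:main}, the right-hand side is at most $\frac k2\log(8\pi eA/k)+K+D+\varepsilon$.
Since $\log(eu)\le u$, the first term is at most $4\pi A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evidence}]
Corollary \ref{cor:margin}, applied conditionally on $s$, holds with probability at least $1-\delta$.
We bound its terms.
Let $W=\mathcal F_{\gamma_0}+\log(1/\delta)$, and for $u\ge0$ let
\[
m(u)=\min\{\tfrac12\|\theta-\theta_0\|^2:\theta\in\M_{\gamma_0e^u}\}.
\]
This function is nonnegative and nonincreasing, and it is finite when $\mathcal F_{\gamma_0}<\infty$.

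Gaussian concentration \cite{maurey} states that $\E\exp\{\operatorname{dist}(\theta_0,A)^2/(4\tau)\}\le1/\pi_0(A)$ for every Borel set $A$.
The set $\M_{\gamma_0}$ is independent of $\theta_0$.
So, with probability at least $1-\delta$, we have $m(0)\le2\tau W$, and hence
\begin{equation}\label{eq:dist}
\|\nabla R(\theta^\star)\|^2=2m(s)\le4\tau W.
\end{equation}

Almost surely, $m$ is differentiable at $s$ and the active gradients at $\theta^\star$ are independent.
There is then a smooth curve $\theta(h)$ with $\theta(0)=\theta^\star$ and $c_i(\theta(h))=c_i(\theta^\star)+h$ for $i\in I$.
For small $|h|$, it lies in $\M_{\gamma_0e^{s+h}}$, because the other constraints are strict.
Thus $m(s+h)\le\frac12\|\theta(h)-\theta_0\|^2$, with equality at $h=0$.
The two sides have the same derivative there, so by \eqref{eq:kkt},
\[
m'(s)=\langle\theta^\star-\theta_0,\theta'(0)\rangle=-\sum_{i\in I}\mu_i.
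\]
Since $\int_0^1(-m')\le m(0)$, Markov's inequality over $s$ gives $\sum_i\mu_i\le m(0)/\eta$, except with probability at most $\eta$.

At a minimizer, $H$ is positive semidefinite, so $K=\log\det H\le\operatorname{tr}H-\dim T=\sum_i\mu_i\Delta_Tc_i$.
By convexity and \eqref{eq:kkt},
\[
\tau D\le\langle\theta^\star,\theta^\star-\theta_0\rangle=-\sum_{i\in I}\mu_i\langle\theta^\star,\nabla c_i\rangle.
\]
As $\mu_i\ge0$, these give $K+D\le(G/\tau)\sum_i\mu_i\le2GW/\eta$.
Substituting this and \eqref{eq:dist} into \eqref{eq:margin} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Take $\tau=1$, $\gamma=1/16$ and $h=(1-p)^{n/d}$.
Let $\psi$ be smooth and supported in the open unit ball of $\R^d$, with $\psi(u)=1-\|u\|^2$ for $\|u\|\le\frac12$ and $0\le\psi\le\frac34$ elsewhere.
An input $x$ consists of independent bits $x(z)$, indexed by the sites $z\in2h\mathbb Z^d$, each zero with probability $p$.
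Set $y=0$ and
\[
f(x,\theta)=1-\sum_z x(z)\,\psi\Big(\frac{\theta-z}{h}\Big).
\]
The summands have disjoint supports.
Call a site $z$ good if $x_i(z)=1$ for all $i$, and put $U_*=\min_iU_i$.
The constraints force $|f(x_i,\theta)|<\frac14$.
So $\M_\gamma$ is the union of the closed balls of radius $r=hU_*^{1/4}/2$ about the good sites.

Sites are good independently with probability $h^d$, and there are $(2h)^{-d}$ of them per unit volume.
For fixed $t>0$, the number of good sites within distance $t$ of $\theta_0$ therefore converges to a Poisson variable whose mean is the volume of a ball of radius $t/2$.
The distance to the nearest good site is thus bounded away from zero and infinity in probability.
With probability tending to one, $\theta^\star$ lies on the sphere about that site $z$ and has $k=1$.
Both $\log\|\theta^\star-\theta_0\|$ and $D$ are $O_P(1)$.

Near $\theta^\star$, the active constraint is $c(\theta)=4\log(\|\theta-z\|/h)$.
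Its gradient has norm $4/r$, its Hessian on $T$ is $4/r^2$ times the identity, and its multiplier is $r\|\theta^\star-\theta_0\|/4$.
Hence
\[
S=2\log\frac4r,\qquad K=(d-1)\log\Big(1+\frac{\|\theta^\star-\theta_0\|}{r}\Big),\qquad\log\frac1r=\frac{n\Lambda}{d}+O_P(\log n).
\]
This gives the stated values of $S$ and $K$.
The right-hand side of \eqref{eq:main} is $S/2+K+O_P(\log n)=n\Lambda+O_P(\log n)$.

Finally, $1-L_\gamma(\theta^\star)=(1-p)(1-U_*)$ and $nU_*=O_P(1)$.
So $L_\gamma(\theta^\star)\to p$, and the left-hand side of \eqref{eq:main} is also $n\Lambda+O_P(\log n)$.
A bound with weights $a$ and $b$ thus requires $2a+(d-1)b\ge d$ for every $d$.
Take $d=1$, and then let $d\to\infty$.
\end{proof}

The last proof needs a bound on the Gaussian surface area of an algebraic set.
The case $k=1$ is due to Kane \cite{kane}. We follow his idea, with a random sphere in place of a random circle.
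Write $\mathcal H^{d-k}$ for Hausdorff measure.

\begin{lemma}\label{lem:surface}
Let $1\le k\le d$, and let $Q:\R^d\to\R^k$ have polynomial components of degree at most $q$.
Let $M_t$ be the set of points where $Q=t$ and $Q'$ has rank $k$.
For $\pi_0=\mathcal N(0,\tau I_d)$ and every $t\in\R^k$,
\[
A(t):=\int_{M_t}\pi_0\,\dd\mathcal H^{d-k}\le q^k(2\pi\tau)^{-k/2}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\tau=1$.
Let $X$ be a $d\times(k+1)$ standard Gaussian matrix, and define $Y(u)=Q(Xu)$ on the unit sphere $\mathbb S^k\subset\R^{k+1}$.
By B\'ezout's theorem, the system $Q(Xu)=t$, $\|u\|^2=1$ has at most $2q^k$ nondegenerate solutions.
So, for every Borel set $E\subset\R^k$, \eqref{eq:area} gives
\begin{equation}\label{eq:bezout}
\int_{\mathbb S^k}|\det Y'(u)|\,\mathbf 1\{Y(u)\in E\}\,\dd u\le2q^k\operatorname{vol}(E).
\end{equation}
For fixed $u$, the vector $Xu$ has law $\pi_0$.
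In an orthonormal basis of $u^\perp$, we have $Y'(u)=Q'(Xu)\widetilde X$, where $\widetilde X$ is a $d\times k$ standard Gaussian matrix independent of $Xu$.
Hence
\[
\E\big[|\det Y'(u)|\ \big|\ Xu=\theta\big]=\kappa\sqrt{\det Q'(\theta)Q'(\theta)^\top},
\]
where $\kappa=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ is the mean absolute determinant of a $k\times k$ standard Gaussian matrix.
The area of $\mathbb S^k$ times $\kappa$ equals $2(2\pi)^{k/2}$.
Taking expectations in \eqref{eq:bezout}, and using the coarea formula \cite[\S3.2]{federer} for the equality below,
\[
\int_EA(t)\,\dd t=\int_{Q^{-1}(E)}\sqrt{\det Q'Q'^\top}\,\pi_0\,\dd\theta\le q^k(2\pi)^{-k/2}\operatorname{vol}(E).
\]
The claim therefore holds for almost every $t$.
By the implicit function theorem, $t\mapsto\int_{M_t}\chi\pi_0\,\dd\mathcal H^{d-k}$ is continuous for each continuous $\chi$ with compact support in the set where $Q'$ has rank $k$.
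The function $A$ is the supremum of these over $0\le\chi\le1$.
It is thus lower semicontinuous, and the claim holds for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Fix the sample and a set $I$ of size $k<n$.
Let $M_I$ be the set where $P_i=0$ for all $i\in I$ and the gradients of these $P_i$ are independent.
It is empty or a manifold of dimension $d-k$, and $M_\emptyset=\R^d$.
By Lemma \ref{lem:surface} (trivially, if $k=0$), the measure
\[
\dd\nu_I=q^{-k}(2\pi\tau)^{k/2}\,\pi_0\,\dd\mathcal H^{d-k}\quad\text{on }M_I
\]
has mass at most one. It depends only on the examples in $I$.

On the normal bundle of $M_I$, with measure $\dd\mathcal H^{d-k}(\theta)\,\dd w$, consider the map $(\theta,w)\mapsto\theta+w$.
Each stationary pair with index set $I$ gives a preimage of $\theta_0$, with $w=\sum_i\mu_i\nabla P_i(\theta)$.
With respect to $T\oplus T^\perp$, the derivative of this map is block triangular, and its diagonal blocks are $H$ and the identity.
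Its Jacobian is therefore $|\det H|=e^K$.
By Sard's theorem, this is almost surely nonzero at every preimage of $\theta_0$.

Put $b(\theta)=(1-V(\theta))^{-(n-k)}\prod_{i\notin I}\mathbf 1\{P_i(\theta)\le0\}$, and
\[
Z_I=\sum_{\theta:\ (\theta,I)\ \mathrm{stationary}}b(\theta)\,q^{-k}\exp\Big\{-K-\frac{\langle\theta,\theta-\theta_0\rangle}\tau\Big\}.
\]
Expanding the squares shows that, when $\theta_0=\theta+w$,
\[
\pi_0(\theta_0)\,e^{-\langle\theta,\theta-\theta_0\rangle/\tau}=\pi_0(\theta)\,e^{-\|w\|^2/(2\tau)}.
\]
Applying \eqref{eq:area} and integrating over $w$ gives $\E[Z_I\mid\text{sample}]\le\int b\,\dd\nu_I$.
For fixed $\theta$, the mean of $b(\theta)$ over the examples outside $I$ is at most one.
Hence $\E Z_I\le1$, and
\[
\E\sum_{I:\,|I|<n}\binom{n}{|I|}^{-1}Z_I\le n+1.
\]
By Markov's inequality, with probability at least $1-\delta$, every term is at most $(n+1)/\delta$.
At a stationary pair, all the indicators in $b$ equal one, and taking logarithms gives the result.
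\end{proof}

\end{document}
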